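# Certified Auditing of Bradley–Terry Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for language models rank their entries by fitting a Bradley–Terry model to pairwise votes, and a few votes can decide the winner. Existing audits search for such votes heuristically, so a failed search proves nothing. We determine how well the worst-case number of flipped or dropped votes can be computed.

We first show that one fit, with the two competing models constrained to tie, yields a number $\kappa$ such that fewer than $\kappa$ flipped, dropped or added votes cannot erase the lead. If the leader has beaten the challenger at least $\kappa$ times, the minimum number of flips is exactly $\lceil\kappa\rceil$. With $2\kappa$ such wins, the same fit gives the minimum number of drops within a factor of two, and we prove that every smaller constant factor is NP-hard. Added votes can be audited within a factor of two without any head-to-head condition.

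For general data with $m$ models and $N$ votes, flips admit an $O(m)$-approximation. It is NP-hard to achieve $m^{1-\varepsilon}$ for flips or $N^{1-\varepsilon}$ for drops.

## 1 Introduction

The Bradley–Terry model (Zermelo, 1929; Bradley & Terry, 1952) is the standard way to turn pairwise preferences into a ranking, and it underlies leaderboards such as Chatbot Arena (Chiang et al., 2024). These rankings can be fragile. Huang et al. (2025b) change the top model by dropping a handful of votes, and Min et al. (2025) raise a chosen model by injecting votes. Oyarhoseini et al. (2026) study leaderboard stability and manipulation in a common perturbation framework.

Two kinds of tools are available for auditing an estimator against worst-case changes of its data.

- **Influence approximations** (Broderick et al., 2020) apply to Bradley–Terry fits. They can exhibit fragility, but they can also miss it (Huang et al., 2025a), and their error bounds are local and depend on curvature.
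- **Certifying algorithms** prove that no small change suffices. They have been developed for least squares (Moitra & Rohatgi, 2023; Freund & Hopkins, 2023; Rubinstein & Hopkins, 2025).

This leaves open whether the robustness of a Bradley–Terry ranking can be certified efficiently, and how tightly. There are two obstacles. The fitted scores have no closed form. Moreover, a vote between two other models can move the pair of interest, in a direction that depends on which other votes are changed.

We answer the question for flipped and dropped votes. The residuals of a fit form a flow on the comparison graph. Forcing the leader and the challenger to tie sends a flow of some value $\kappa$ between them, and one edit changes the flow across any cut by at most one. A maximum principle turns this into a global certificate with no linearization error. The following table summarizes the results, with $h$ the number of the leader's wins over the challenger.

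| Edit | Condition | Efficient guarantee | NP-hard factor |
|---|---|---|---|
| flip | $h\ge\kappa$ | optimum equals $\lceil\kappa\rceil$ | — |
| flip | none | factor $O(m)$ | $m^{1-\varepsilon}$ |
| drop | $h\ge2\kappa$ | factor $2$ | $2-\varepsilon$ |
| drop | none | factor $N$ (trivial) | $N^{1-\varepsilon}$ |
| add | none | factor $2$ | not determined here |

We know of no earlier worst-case approximation guarantee or inapproximability result for these problems.

**Additional Related Work.** Margins of victory have been studied for voting rules (Xia, 2012) and for combinatorial tournament solutions (Brill et al., 2022). Moitra & Rohatgi (2023) prove a running-time lower bound for exact auditing of least squares.

Our proofs use several known ideas. Yang et al. (2026) show that a preference flip shifts the log-linear DPO gradient by a vector independent of the parameter; see also the loss factorization of Patrini et al. (2016). We use the Bradley–Terry case of this identity. The number $\kappa$ is the unnormalized score statistic of Rao (1948). Lemma 3.2 is a form of the maximum principle for monotone networks (Duffin, 1947; Minty, 1960). Theorem 4.3 uses the self-concordance technique of Bach (2010) and is related to the analysis of group influence by Koh et al. (2019).

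## 2 Problem Formulation

### 2.1 Bradley–Terry Leaderboards

Let $V$ be a set of $m$ models. A *vote* $(u,v)$ records that $u$ beat $v$. A dataset $E$ is a multiset of $N$ votes, which we view as a directed multigraph. The loss of a score vector $\theta\in\mathbb R^V$ is

$$L_E(\theta)=\sum_{(u,v)\in E}\ln\bigl(1+e^{\theta_v-\theta_u}\bigr).$$

We assume that the input dataset is strongly connected. Modulo a common shift of the scores, $L_E$ is then strictly convex and coercive, so it has a unique minimizer $\hat\theta$ (Zermelo, 1929; Ford, 1957). An edited dataset may have no minimizer, and the following definition covers that case too.

**Definition 2.1 (Lead).** Model $s$ *leads* model $t$ in $E$ if $\inf_{\theta_s\le\theta_t}L_E(\theta)>\inf_\theta L_E(\theta)$.

For strongly connected data this says that $\hat\theta_s>\hat\theta_t$.

### 2.2 Robustness Audit

An *edit* flips an original vote $(u,v)$ to $(v,u)$, drops an original vote, or adds an arbitrary vote between models in $V$. Suppose that $s$ leads $t$. We write $\mathrm{Flip}$, $\mathrm{Drop}$ and $\mathrm{Add}$ for the least number of edits of the given type after which $s$ no longer leads $t$. We write $h$ for the number of votes $(s,t)$.

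A set of top models is preserved exactly when each member leads each nonmember. Its robustness is therefore the minimum of these quantities over such pairs.

## 3 Edits and Residual Flows

### 3.1 Effect of One Edit

Let $\sigma(x)=1/(1+e^{-x})$. The *residual* of a vote $e=(u,v)$ is $f_e(\theta)=\sigma(\theta_v-\theta_u)\in(0,1)$, which we regard as flow from $u$ to $v$. The net flow out of $X\subseteq V$ is

$$\mathrm{out}_E(X;\theta)=\sum_{e\text{ leaving }X}f_e(\theta)-\sum_{e\text{ entering }X}f_e(\theta)=-\sum_{v\in X}\partial_vL_E(\theta).\tag{1}$$

An *$s$–$t$ cut* is a set that contains $s$ and not $t$. We write $\mathbf e_v$ for the standard basis vectors.

**Lemma 3.1 (One edit).** At every $\theta$, flipping $(u,v)$ adds $\mathbf e_u-\mathbf e_v$ to the gradient, and so changes each net flow by at most $1$. Dropping or adding a vote $e$ changes each net flow by at most $f_e(\theta)$.

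### 3.2 From Cuts to Rankings

**Lemma 3.2 (Maximum principle).** If $\theta'_s-\theta'_t\le\theta_s-\theta_t$, there is an $s$–$t$ cut $X$ such that $\mathrm{out}_F(X;\theta')\ge\mathrm{out}_F(X;\theta)$ for every dataset $F$.

A *tied fit* is a minimizer $\theta^0$ of $L_E$ subject to $\theta_s=\theta_t$. One exists whenever the graph obtained by merging $s$ and $t$ is strongly connected. By convexity, a vector $\theta^0$ with $\theta^0_s=\theta^0_t$ is a tied fit exactly when

$$\nabla L_E(\theta^0)=-\kappa\,(\mathbf e_s-\mathbf e_t)\tag{2}$$

for some real $\kappa$. We call $\kappa=\kappa(E)$ the *margin*. It is the number of wins of $s$ minus the number expected under the tied fit. By (1), every $s$–$t$ cut has net flow $\kappa$ at $\theta^0$.

**Lemma 3.3 (Margin).** Suppose that $E$ has a tied fit. Then $s$ leads $t$ if and only if $\kappa>0$. Moreover, for every $\theta$ with $\theta_s=\theta_t$,

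$$\min_X\mathrm{out}_E(X;\theta)\le\kappa\le\max_X\mathrm{out}_E(X;\theta),\tag{3}$$

where $X$ ranges over the $s$–$t$ cuts.

### 3.3 Lower Bound on Edits

**Theorem 3.4 (Certificate).** If a set of edits erases the lead of $s$ over $t$, then

$$\kappa\le\#\{\text{flips}\}+\sum_{e\text{ dropped or added}}f_e(\theta^0).$$

In particular, any mixture of fewer than $\kappa$ edits preserves the lead.

The theorem needs no model for the votes, no bound on the scores and no spectral gap. It remains valid when the edits move some scores arbitrarily far.

## 4 Tied-Fit Audit (TFA)

### 4.1 The Algorithm

**Algorithm 1: Tied-Fit Audit**

1. Compute the tied fit and its margin $\kappa$.
2. Certify the lead against any set of fewer than $\kappa$ edits.
3. For flips, use minimum-cost flow to find $\lceil\kappa\rceil$ vote-disjoint directed paths from $s$ to $t$ of least total length. Return their votes.
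4. For drops, if $h\ge2\kappa$, return $\lceil2\kappa\rceil$ votes $(s,t)$.
5. For additions, return $\lceil2\kappa\rceil$ new votes $(t,s)$.

### 4.2 Theoretical Guarantees for TFA

#### 4.2.1 Exact and approximate optimality

**Theorem 4.1 (Guarantees of TFA).** The paths in step 3 exist, and each returned set of edits erases the lead. Consequently:

1. $\lceil\kappa\rceil\le\mathrm{Flip}\le(m-1)\lceil\kappa\rceil$, and $\mathrm{Flip}=\lceil\kappa\rceil$ if $h\ge\kappa$.
2. $\lceil\kappa\rceil\le\mathrm{Drop}$, and $\mathrm{Drop}\le\lceil2\kappa\rceil$ if $h\ge2\kappa$.
3. $\lceil\kappa\rceil\le\mathrm{Add}\le\lceil2\kappa\rceil$.

The conditions on $h$ can also be read as conditions on the auditor's budget $k$. For any $k\le h$, the lead survives all sets of $k$ flips if and only if $\kappa>k$. For any $k\le h/2$, TFA either certifies the lead against $k$ drops or finds at most $2k$ drops that erase it.

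**Proposition 4.2 (Finite precision).** Let $\gamma=(2N)^{-m}/2$. A number $\tilde\kappa\in[\kappa,\kappa+\gamma]$ is computable in polynomial time. Run steps 3–5 with $\tilde\kappa$ in place of $\kappa$, returning $\min\{h,\lceil2\tilde\kappa\rceil\}$ votes in step 4. This gives a 2-approximation of $\mathrm{Add}$, and of $\mathrm{Drop}$ when $h\ge2\kappa$. Step 3 uses at most one extra path, and does so only if $\kappa$ is within $\gamma$ of an integer.

#### 4.2.2 Nearly exact drops on well-connected data

Write $f_e=f_e(\theta^0)$ and give each vote the conductance $c_e=f_e(1-f_e)$. Let $R$ be the largest effective resistance between two models. Let $\phi:V\to[0,1]$ be harmonic outside $\{s,t\}$, with $\phi_s=1$ and $\phi_t=0$. The *influence* of $e=(u,v)$ is $\iota_e=f_e(\phi_u-\phi_v)$.

**Theorem 4.3 (Influence at the tie).** If $F\subseteq E$ has $k$ votes and $kR\le1/2$, then $E\setminus F$ has a tied fit and

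$$\Bigl|\kappa(E\setminus F)-\kappa+\sum_{e\in F}\iota_e\Bigr|\le4k^2R.$$

If $k_0=\lceil2\kappa\rceil$ satisfies $k_0\le h$ and $k_0R\le1/2$, then sorting the influences finds at most $(1+32k_0R)\,\mathrm{Drop}+1$ drops that erase the lead.

Thus the factor approaches one for close races on well-connected leaderboards.

#### 4.2.3 Promotion to first place

Vote rigging often aims to lift $t$ above all rivals at once. Let $\theta^*$ minimize $L_E$ subject to $\theta_t\ge\theta_v$ for all $v$. For $v\ne t$, put $\mu_v=\mathrm{out}_E(\{v\};\theta^*)$. We say that edits *promote* $t$ if these constraints do not raise the infimum of the edited loss.

**Theorem 4.4 (Promotion).** Promoting $t$ takes at least $\sum_v\mu_v$ edits. Adding $\lceil2\mu_v\rceil$ votes $(t,v)$ for each $v\neq t$ promotes $t$.

## 5 Impossibility of Better Audits

We now show that the factors for flips and drops cannot be substantially improved. Votes are listed individually in the input, so the hardness does not come from large numbers.

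**Theorem 5.1 (Hardness).** Fix $\varepsilon\in(0,1/2)$. Each of the following tasks is NP-hard on strongly connected datasets in which $s$ is ranked first.

1. Distinguish $\mathrm{Flip}\le m^{\varepsilon}$ from the case in which $s$ leads every other model after any set of at most $m^{1-\varepsilon}$ flips and drops.
2. Distinguish $\mathrm{Drop}\le N^{\varepsilon}$ from the case in which $s$ leads every other model after any set of at most $N^{1-\varepsilon}$ drops.
3. Approximate $\mathrm{Drop}$ within a factor $2-\varepsilon$, given that $h\ge2\kappa$.

Part 3 shows that the factor two of TFA is optimal unless P = NP. Parts 1 and 2 show that some condition on the data is needed for a tight audit, even of first place alone.

After fixing $\theta_t=0$, the lead is the sign of one coefficient in a logistic regression. The same hardness therefore holds for auditing logistic regression, even when each feature vector has at most two nonzero entries, both in $\{\pm1\}$.

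The reduction is from independent set. Each vertex has one vote whose removal can release a unit of flow from $t$ to $s$. Heavily repeated votes prevent adjacent vertices from releasing their flow together.

## 6 Conclusion

One constrained fit certifies a Bradley–Terry lead against every mixture of flipped, dropped and added votes. With enough head-to-head wins, it is exact for flips and attains the best possible constant factor for drops. Without them, we have determined the optimal approximation exponents for both problems.

We have not determined whether two is the optimal factor for added votes. Our guarantees concern the plain Bradley–Terry model and do not cover fits with additional covariates.

## A Proofs for Sections 3 and 4

Every loss $L_E$ is bounded below and has a Lipschitz gradient, so its gradient tends to zero along any minimizing sequence. We use the following consequence repeatedly.

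$(\ast)$ If $s$ does not lead $t$ in $E'$, then for every $\eta>0$ there is $\theta'$ with $\theta'_s\le\theta'_t$ and $\|\nabla L_{E'}(\theta')\|_1\le\eta$. By (1), $|\mathrm{out}_{E'}(X;\theta')|\le\eta$ for all $X$.

### A.1 Proofs of Lemmas 3.1–3.3

*Lemma 3.1.* We have $\ln(1+e^{\theta_u-\theta_v})-\ln(1+e^{\theta_v-\theta_u})=\theta_u-\theta_v$. This gives the gradient shift, and the other claims follow from (1). ∎

*Lemma 3.2.* Put $\delta=\theta-\theta'$, so that $\delta_s\ge\delta_t$. The set $X=\{s\}\cup\{v:\delta_v>\delta_s\}$ is an $s$–$t$ cut. For $p\in X$ and $q\notin X$ we have $\delta_p\ge\delta_q$, that is, $\theta'_p-\theta'_q\le\theta_p-\theta_q$. A vote between $p$ and $q$ contributes

$$\mathbf 1\{p\text{ won}\}-\sigma(\theta_p-\theta_q)\tag{4}$$

to the net flow out of $X$. This is strictly decreasing in $\theta_p-\theta_q$. Summing over the crossing votes proves the claim. ∎

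*Lemma 3.3.* Applying Lemma 3.2 to $\theta$ and $\theta^0$ in both orders gives (3).

If $\kappa>0$, Lemma 3.2 shows that every $\theta'$ with $\theta'_s\le\theta'_t$ has a cut of net flow at least $\kappa$. By $(\ast)$, $s$ leads $t$.

If $\kappa\le0$, convexity and (2) give $L_E(\theta)\ge L_E(\theta^0)-\kappa(\theta_s-\theta_t)\ge L_E(\theta^0)$ whenever $\theta_s\ge\theta_t$. Restricting to $\theta_s\le\theta_t$ therefore does not raise the infimum. ∎

### A.2 Proof of Theorem 3.4

Let $E'$ be the edited dataset and $w$ the right side of the claimed inequality. Take $\theta'$ from $(\ast)$. Lemma 3.2, followed by Lemma 3.1, gives an $s$–$t$ cut $X$ with

$$\eta\ge\mathrm{out}_{E'}(X;\theta')\ge\mathrm{out}_{E'}(X;\theta^0)\ge\mathrm{out}_E(X;\theta^0)-w=\kappa-w.$$

Let $\eta\to0$. ∎

### A.3 Proof of Theorem 4.1

The lower bounds follow from Theorem 3.4.

By (2), the residuals at $\theta^0$ form an $s$–$t$ flow of value $\kappa$ that respects unit capacities. By integrality of maximum flow, there are $\lceil\kappa\rceil$ vote-disjoint directed paths from $s$ to $t$, each of length at most $m-1$. If $h\ge\kappa$, they can all be taken of length one.

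By Lemma 3.1, flipping one such path adds exactly $\mathbf e_s-\mathbf e_t$ to the gradient. Hence $\theta^0$ remains a tied fit and the margin falls by $1$.

Dropping $(s,t)$ or adding $(t,s)$ adds $\frac12(\mathbf e_s-\mathbf e_t)$ to the gradient at $\theta^0$. Again $\theta^0$ remains a tied fit, and the margin falls by $1/2$.

Each returned set thus makes the margin nonpositive, and Lemma 3.3 applies. ∎

### A.4 Proof of Proposition 4.2

Consider a gap of length $g$ between consecutive distinct values of $\theta^0$, and let $X$ be the set of models above it. The set $X$ contains both or neither of $s,t$, so its net flow is zero. Some vote enters $X$, and it carries at least $1/2$. The votes leaving $X$ carry at most $Ne^{-g}$ in total. Hence $g\le\ln(2N)$. The range of $\theta^0$ is therefore at most $m\ln(2N)$, and every possible vote has residual at most $1-\gamma$ at $\theta^0$.

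Fix $\theta_s=\theta_t=0$. On the resulting box, the ellipsoid method minimizes the tied loss to any exponentially small error in polynomial time. By smoothness, we obtain $\theta$ with $\sum_{v\ne s,t}|\partial_vL_E(\theta)|\le\gamma/4$. By (1) and (3), $\mathrm{out}_E(\{s\};\theta)$ is within $\gamma/4$ of $\kappa$. Evaluating it within $\gamma/4$ and adding $\gamma/2$ gives $\tilde\kappa$.

Theorem 3.4 gives $\kappa\le(1-\gamma)\mathrm{Drop}\le\mathrm{Drop}-\gamma$, so $\lceil2\tilde\kappa\rceil\le2\,\mathrm{Drop}$. The same holds for $\mathrm{Add}$. Likewise, if $c\geq 1$ votes leave an $s$–$t$ cut, then $\kappa\le c-\gamma$. So $\lceil\tilde\kappa\rceil$ vote-disjoint paths exist. ∎

### A.5 Proof of Theorem 4.3

**Existence.** By the Dirichlet principle, for every $\psi\in\mathbb R^V$ and all models $p,q$,

$$(\psi_p-\psi_q)^2\le R\sum_{e=(u,v)\in E}c_e(\psi_u-\psi_v)^2.\tag{5}$$

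Let $X$ be nonempty and disjoint from $\{s,t\}$. At $\theta^0$, the flows entering and leaving $X$ are equal. Their sum exceeds the total conductance of the crossing votes, which is at least $1/R$ by (5) applied to the indicator of $X$. So more than $1/(2R)\ge k$ votes cross in each direction. Thus $E\setminus F$ is strongly connected after merging $s$ and $t$, and it has a tied fit $\theta'$.

**Movement of the scores.** Normalize $\delta=\theta'-\theta^0$ so that $\delta_s=\delta_t=0$. For $e=(u,v)\in E$, put $d_e=\delta_v-\delta_u$ and $f'_e=f_e(\theta')$. Let $\omega=\max_e|d_e|$ and $Q=\sum_Ec_ed_e^2$. Equation (2) for the two datasets gives $\sum_Ef_ed_e=0=\sum_{E\setminus F}f'_ed_e$. Hence

$$\sum_E(f'_e-f_e)d_e=\sum_Ff'_ed_e\le k\omega.$$

Since $e^{-|a|}\le\sigma'(x+a)/\sigma'(x)\le e^{|a|}$, we have

$$(f'_e-f_e)d_e\ge c_e|d_e|\bigl(1-e^{-|d_e|}\bigr)\ge \frac{c_ed_e^2}{1+\omega}.$$

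So $Q\le k\omega(1+\omega)$, while (5) gives $\omega^2\le RQ$. As $kR\le1/2$, it follows that $\omega\le2kR\le1$ and $Q\le4k^2R$.

**The margin.** Put $g_e=\phi_u-\phi_v\in[-1,1]$. By (2), $\kappa=\sum_Ef_eg_e$ and $\kappa(E\setminus F)=\sum_{E\setminus F}f'_eg_e$. Harmonicity and $\delta_s=\delta_t=0$ give $\sum_Ec_ed_eg_e=0$. Therefore

$$\kappa(E\setminus F)-\kappa+\sum_F\iota_e=\sum_E(f'_e-f_e-c_ed_e)g_e-\sum_F(f'_e-f_e)g_e.$$

We have $|f'_e-f_e-c_ed_e|\le c_e(e^{|d_e|}-1-|d_e|)\le\frac34c_ed_e^2$ and $|f'_e-f_e|\le\omega/4$. The right side is thus at most $\frac34Q+\frac14k\omega\le4k^2R$ in absolute value.

**The algorithm.** Let $I_k$ be the sum of the $k$ largest influences, and put $\Delta=4k_0^2R$. Drop the $k$ most influential votes for the least $k\le k_0$ with $I_k\ge\kappa+\Delta$. If there is no such $k$, drop $k_0$ votes $(s,t)$. Either choice erases the lead.

Let $k^*=\mathrm{Drop}$, so that $k^*\le k_0\le2k^*$. The first part gives $I_{k^*}\ge\kappa-\Delta$. Each vote $(s,t)$ has influence $1/2$, so the $k_0$ largest influences are all at least $1/2$. Hence $k=k^*+\lceil4\Delta\rceil$ either exceeds $k_0$ or passes the test. The output has size at most $k^*+16k_0^2R+1\le(1+32k_0R)k^*+1$. ∎

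### A.6 Proof of Theorem 4.4

The optimality conditions give $\mu_v\ge0$, with $\mu_v=0$ unless $\theta^*_v=\theta^*_t$.

Suppose that $k$ edits produce $E'$ and promote $t$. As in $(\ast)$, take $\theta'$ with $\theta'_t=\max_v\theta'_v$ and $\|\nabla L_{E'}(\theta')\|_1\le\eta$. Put $\delta=\theta^*-\theta'$ and $X=\{v\ne t:\delta_v\ge\delta_t\}$. The set $X$ contains every $v$ with $\mu_v>0$, and $\delta_p\ge\delta_q$ for $p\in X$, $q\notin X$. By (4) and Lemma 3.1,

$$\eta\ge\mathrm{out}_{E'}(X;\theta')\ge\mathrm{out}_{E'}(X;\theta^*)\ge\sum_v\mu_v-k.$$

Letting $\eta\to0$ proves the lower bound.

After the stated additions, the dataset $E'$ is strongly connected and $\mathrm{out}_{E'}(\{v\};\theta^*)\le0$ for every $v\ne t$. Let $\theta'$ be its unconstrained fit, and let $X=\{v:\theta'_v-\theta^*_v>\theta'_t-\theta^*_t\}$. If $X$ were nonempty, some vote would cross it, and (4) would give $0=\mathrm{out}_{E'}(X;\theta')<\mathrm{out}_{E'}(X;\theta^*)\le0$. So $X$ is empty, and $\theta'_v-\theta'_t\le\theta^*_v-\theta^*_t\le0$ for all $v$. ∎

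## B Proof of Theorem 5.1

We use the following standard result (see Zuckerman, 2007, for a stronger form). For every constant $g\ge40$, given a graph $G$ on $[n]$ with independence number $\alpha$ and an integer $K$, it is NP-hard to distinguish $\alpha\ge K$ from $\alpha\le K/g$. Since $1\le\alpha\le n$, we may assume $40\le K\le n$.

### B.1 The Construction

The construction has two positive integer parameters, $B$ and $\ell$. Let $r$ be the least integer with $2^r\ge4B+24n$, and let $C=(K-1)(2^r+1)$. We use three components.

- A *bundle* from $u$ to $v$ consists of $C$ votes $(u,v)$.
- A *valve* from $u$ to $v$ is a directed path of $\ell$ bundles through new models.
- A *ladder* of height $j\ln2$ from $u$ up to $v$ is a path of $j$ *rungs* through new models. In each rung, the upper model beats the lower one $2A$ times and loses to it $A$ times.

The named models are $s,t,y,z$, together with $a_i,a_i^+,b_i,b_i^+$ for $i\in[n]$. The dataset has five parts.

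1. Ladders from $y$ up to $t$ of height $3H$, and from $z$ up to $s$ of height $4H$. For each $i$, ladders from $a_i$ up to $a_i^+$ and from $b_i$ up to $b_i^+$, both of height $2H$.
2. For each $i$, bundles from $y$ to $a_i$ and from $t$ to $b_i^+$.
3. For each ordered pair $(i,j)$ of adjacent vertices, a valve from $b_j$ to $a_i$.
4. For each $i$, two votes $(b_i,z)$, one vote $(a_i,b_i^+)$, and one vote $(b_i,a_i^+)$. The last vote is *switch $i$*.
5. One of two *links*. The *direct link* has $2K$ votes $(s,t)$ and two votes $(t,s)$. The *indirect link* has a valve from $s$ to a new model $d$, and a ladder of height $\ell r\ln2$ from $d$ up to $t$.

Let $P$ be the number of votes outside ladders, which does not depend on $H$ or $A$. Set

$$M=\lceil\log_2(8P)\rceil\ln2,\qquad H=(2n+2)\ell M.$$

These choices determine the number $m$ of models. Finally, set $A=6m(B+P+1)$.

We have $M\ge\max\{3,\ln C\}$ and $Pe^{-M}\le1/8$. At most $8n$ votes lie outside ladders and bundles. Call a vote *steep* if its winner's score exceeds its loser's by at least $M$. A steep vote carries at most $e^{-M}$.

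**Ladders are rigid.** Suppose that, after at most $B$ flips and drops, the upper model of a rung has $p$ wins and the lower model has $q$. If the score rises by $x$ along the rung, the net upward flow is $J=q\sigma(x)-p\sigma(-x)$. Equivalently,

$$e^x=\frac{p+J}{q-J}.\tag{6}$$

If $|J|\le P+1$, the bound $|\ln(1+a)|\le2|a|$ for $|a|\le1/2$ gives

$$|x-\ln2|\le\frac{3(B+P+1)}{A}=\frac1{2m}.$$

So if every rung of a ladder has net flow at most $P+1$ in absolute value, the scores increase along the ladder, and the total rise is within $1$ of its height.

Conversely, (6) assigns scores to an unedited ladder so that it carries any prescribed net upward flow $J$ with $|J|\le P+1$. For $J\ge0$, the rise is at least the height.

### B.2 Independent Sets Reduce the Margin

**Lemma B.1.** There is $J\in[1,K-1]$ with the following property. For every independent set $I$, possibly empty, dropping or flipping the switches in $I$ gives a strongly connected dataset whose margin is within $1/8$ of $J-|I|$.

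*Proof.* Ladders can be traversed both ways. For each $i$ there is a closed walk through $s,t,y,a_i,b_i^+,b_i,z,s$ that avoids the switches. Every other model lies on a ladder or valve attached to these walks, so the dataset is strongly connected. We now construct scores with $\theta_s=\theta_t=0$ and apply (3).

*The link.* The direct link carries $J=K-1$.

In the indirect link, a bundle carries $J$ when the score falls by $\ln(C/J-1)$ along it. Let $\rho(J)$ be the rise of the link's ladder when it carries $J$. The continuous function $\ell\ln(C/J-1)-\rho(J)$ tends to infinity as $J\downarrow0$ and is nonpositive at $J=K-1$. Choose a zero $J$, so that the link carries exactly $J$ with $\theta_s=\theta_t$. Since $\rho(J)\le\ell r\ln2+1$, we have $J\ge C/(1+e2^r)\ge(K-1)/e\ge1$.

*An ideal flow.* Send $J$ along the link. For $i\in I$, send one unit along $t,y,a_i,b_i^+,b_i,z,s$. For $i\notin I$, send one unit around the cycle $a_i,b_i^+,b_i,a_i^+,a_i$. The net ideal flow out of every $s$–$t$ cut is $J-|I|$.

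*The scores.* Use (6) to make each ladder carry exactly its ideal flow. This fixes $\theta_y$ and $\theta_z$, with $|\theta_y-\theta_z-H|\le2$. Set

$$(\theta_{a_i},\theta_{b_i})=\begin{cases}(\theta_y-\ln(C-1),\ \theta_z)&i\in I,\\(\theta_z-\ell M,\ \theta_y+\ell M)&i\notin I.\end{cases}$$

Interpolate the scores linearly along the valves of part 3. We compare the residuals with the ideal flow.

- For $i\in I$, the bundle from $y$ to $a_i$ and the pair of votes $(b_i,z)$ each carry exactly $1$. For $i\notin I$, these votes are steep.
- All $a_i$ and $b_i$ have scores in an interval of length at most $H+2+2\ell M\le2H-1-M$. So every $a_i^+$ and $b_i^+$ is at least $M$ above all of them. Each vote $(a_i,b_i^+)$ and each unedited switch therefore carries at least $1-e^{-M}$, and each flipped switch is steep.
- We have $\theta_{b_i^+}\le-H+\ell M+2\le-M$, so the votes $(t,b_i^+)$ are steep.
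- Adjacent $i,j$ are not both in $I$, so $\theta_{b_j}-\theta_{a_i}\ge\ell M$. All votes in part 3 are therefore steep.

Across any cut, the residual and ideal flows differ by at most $Pe^{-M}\le1/8$. Now apply (3). ∎

### B.3 Other Edits Do Not Help

In this subsection, $E'$ results from at most $B$ flips and drops, and $\theta$ satisfies $\|\nabla L_{E'}(\theta)\|_1\le1/2$. Every set of models then has net flow at most $1/2$ in absolute value.

**Lemma B.2.** Scores increase along every ladder, with total rise within $1$ of its height. Scores strictly decrease along every bundle. Every $v\notin\{s,t\}$ has $\theta_v<\max\{\theta_s,\theta_t\}$.

*Proof.* Consider the models of a ladder that lie below a given rung. That rung is the only rung crossing this set. Its net flow is therefore at most $P+1/2$ in absolute value, and rigidity applies.

Next, order the models in blocks as follows:

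1. the ladder of $s$;
2. the interior models of the link's valve, if any, one per block in path order;
3. $t$ with its ladders;
4. the $b$-ladders;
5. the interior models of the other valves, one per block in path order;
6. the $a$-ladders.

Every bundle points forward in this order, and no rung joins two blocks. Given a bundle from $u$ to $v$, let $X$ consist of the block of $v$ and all later blocks. At most $8n+B$ votes of $E'$ leave $X$. If $\theta_u\le\theta_v$, the unedited votes of the bundle carry at least $(C-B)/2>8n+B+1/2$ into $X$. This is a contradiction.

Finally, $\theta_{a_i^+}\le\theta_y+2H+1\le\theta_t-H+2<\theta_t$. Every remaining model is reached from $s$, $t$ or some $a_i^+$ by following bundles and descending ladders. ∎

**Lemma B.3.** Suppose also that fewer than $\ell$ edits are flips and that $\theta_s\le\theta_t$. Then the net flow from $s$ to $t$ through the direct link is at most $\alpha+1$. For the indirect link, the same bound holds for the net forward flow through each bundle.

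*Proof.* By Lemma B.2, $\theta_y-\theta_z\ge H-2\ge(2n+1)\ell M$. So $(\theta_z,\theta_y)$ contains an open interval of length $\ell M$ that contains none of the $2n$ scores $\theta_{a_i},\theta_{b_i}$. Call each $a_i$ and $b_i$ *high* or *low* according to its side of this interval.

Let $I=\{i:a_i\text{ is high and }b_i\text{ is low}\}$. For adjacent $i,j$, Lemma B.2 gives $\theta_{b_j}>\theta_{a_i}$. Hence $I$ is independent.

Build an $s$–$t$ cut $X$ as follows. Include the ladder of $s$. Include the ladder of $b_i$ if $b_i$ is low. Include the ladder of $a_i$ if both $a_i$ and $b_i$ are low. Exclude all other ladders. For the indirect link, include the initial segment of its valve that ends just before the bundle under consideration.

For a valve from $b_j$ to $a_i$, there are three cases.

- If both ends are on the same side of the cut, put its interior on that side.
- If $b_j\notin X$ and $a_i\in X$, the score falls by at least $\ell M$ along the valve. Let it cross the cut only at a bundle along which the score falls by at least $M$.
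- If $b_j\in X$ and $a_i\notin X$, let it cross only at a bundle with no flipped vote. Such a bundle exists because there are fewer than $\ell$ flips.

No rung crosses $X$. We list the votes outside the link that can enter $X$.

- A vote from $y$ to a low $a_i$, or from a high $b_i$ to $z$, is steep.
- A vote from $t$ to $b_i^+$ with $b_i$ low is steep, because $\theta_{b_i^+}\le\theta_y+2H+1\le\theta_t-M$.
- A vote of part 3 that enters $X$ is steep, by the choice of crossing bundles.
- The ladders of $a_i$ and $b_i$ are separated only when $i\in I$, and then the ladder of $b_i$ is inside $X$. The vote $(a_i,b_i^+)$ carries at most $1$, and a flipped switch $(a_i^+,b_i)$ is steep.

These votes carry at most $|I|+Pe^{-M}\le\alpha+1/8$ into $X$. Since $\mathrm{out}_{E'}(X;\theta)\le1/2$, the link contributes at most $\alpha+1$. ∎

**Lemma B.4.** Suppose that after at most $B$ flips and drops, fewer than $\ell$ of them flips, $s$ fails to lead some other model. With the indirect link, $K<40\alpha$. With the direct link and $\ell=1$, at least $2K-2\alpha-4$ votes were dropped.

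*Proof.* By $(\ast)$, there is $\theta$ with $\|\nabla L_{E'}(\theta)\|_1\le1/2$ and $\theta_s\le\theta_v$ for some $v\ne s$. Lemma B.2 forces $\theta_s\le\theta_t$, so Lemma B.3 applies.

For the direct link with $j$ drops and no flips, the net flow is at least $(2K-j)/2-1$. This is at most $\alpha+1$, which gives the claim.

For the indirect link, let the score fall by $x_j>0$ along its $j$th bundle. Let that bundle have $p_j$ flips and $q_j\le B\le C/2$ drops. Its net flow is

$$(C-q_j)\sigma(-x_j)-p_j\le\alpha+1.$$

Hence $e^{-x_j}\le2\sigma(-x_j)\le4(\alpha+1+p_j)/C$. We also have $\sum_jp_j<\ell$ and

$$\sum_jx_j=\theta_s-\theta_d\le\theta_t-\theta_d\le\ell r\ln2+1.$$

The inequality of arithmetic and geometric means gives

$$\frac{2^{-r}}{e}\le\exp\Bigl(-\frac1\ell\sum_jx_j\Bigr)\le\frac{4(\alpha+2)}{C}.$$

Thus $K-1<C2^{-r}\le4e(\alpha+2)\le33\alpha$, and so $K<40\alpha$. ∎

### B.4 Choice of Parameters

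Lemma B.1 with $I=\emptyset$ shows that the unedited dataset is strongly connected and has $0<\kappa<K$. So $s$ leads $t$, and Lemma B.2 applied to $\hat\theta$ shows that $s$ is ranked first.

If $\alpha\ge K$, Lemma B.1 shows that $K$ flips, or $K$ drops, make the margin negative. So $\mathrm{Flip}\le K$ and $\mathrm{Drop}\le K$ with either link.

Fix an integer $q>8/\varepsilon$ and take $n$ sufficiently large. In each case below, the dataset is constructed in time polynomial in $n$.

**Part 1.** Use the indirect link with $g=40$, $B=n^q$ and $\ell=B+1$. Then $M=O(\log n)$ and $n^q\le m=O(n^2\ell M)=O(n^{q+3})$. Hence $K\le m^\varepsilon$ and $B\ge m^{1-\varepsilon}$. If $\alpha\le K/40$, Lemma B.4 shows that $s$ leads every other model after any set of at most $B$ flips and drops.

**Part 2.** Use the indirect link with $g=40$, $B=n^q$ and $\ell=1$. Then $m=O(n^2\log n)$, $P=O(n^3B)$ and $n^q\le N\le P+3Am=O(n^{q+8})$. Hence $K\le N^\varepsilon$ and $B\ge N^{1-\varepsilon}$. If $\alpha\le K/40$, Lemma B.4 shows that $s$ leads every other model after any set of at most $B$ drops.

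**Part 3.** Use the direct link with $g>\max\{40,6/\varepsilon\}$, $B=2K$ and $\ell=1$. Here $h=2K\ge2\kappa$. If $\alpha\le K/g$, Lemma B.4 gives

$$\mathrm{Drop}\ge2K-2\alpha-4\ge2K-6\alpha>(2-\varepsilon)K.$$

If $\alpha\ge K$, then $\mathrm{Drop}\le K$. A $(2-\varepsilon)$-approximation would distinguish the two cases. ∎
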